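# A quartic lower bound for graded almost skew circuits computing Pfaffians

Claude

*Autonomous unpublished manuscript*

**Abstract.** With classical matrix multiplication, the division-free algorithms of Bird for the determinant and of Przeździecki for the Pfaffian take $O(n^4)$ operations. Both are *graded*: every intermediate polynomial is homogeneous in degree and under diagonal scaling. Both are *almost skew*: every product has a factor which is scaling invariant or of degree at most one. We prove that every division-free circuit with these two properties needs $\Omega(n^4)$ multiplications for either function. For the characteristic and Pfaffian characteristic polynomials of explicit matrices with at most $m$ nonzero entries, where $64n\le m\le n^2$, we obtain $\Omega(n^2m/\log^2n)$, against the upper bound $O(n^2m)$. When $m=O(n)$ this bound holds for all graded division-free circuits.

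Without any grading assumption, we find the least dimension of a fixed linear iteration over a field which outputs the determinant or the Pfaffian and afterwards only zeros. It is $n(n+1)/2$ and $n^2$, respectively.

**Mathematics Subject Classification.** 68Q17, 15A15.

**Keywords.** Pfaffian, Division-free algorithms, Lower bounds, Characteristic polynomial, Local lemma.

## 1. Introduction

For a square matrix $Y=[y_{ij}]$, let $\mu(Y)$ be the upper triangular matrix which agrees with $Y$ above the diagonal and whose $i$-th diagonal entry is $-\sum_{l>i}y_{ll}$. Let $X=[x_{ij}]$ be an $n\times n$ matrix, and let $A=[a_{ij}]$ and $B$ be skew-symmetric $2n\times2n$ matrices with zero diagonals. Starting from $F^1_X=X$ and $F^{1,0}_{AB}=A$, put
$$F^{p+1}_X=\mu(F^p_X)X,\qquad F^{p,p}_{AB}=\mu(F^{p,p-1}_{AB})B,\qquad F^{p+1,p}_{AB}=\mu(F^{p,p}_{AB})A.$$

**Theorem 1.1** (Bird [4], Przeździecki [20]). *The $(1,1)$ entries of $F^n_X$ and $F^{n,n}_{AB}$ are $(-1)^{n-1}\det X$ and $-\operatorname{pf}A\cdot\operatorname{pf}B$. All their other entries vanish.*

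Let $B_0$ be the block diagonal matrix with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. Taking $B=B_0$ gives $\operatorname{pf}A$. The traces of $F^p_X$ and $F^{p,p}_{AB_0}$ are, up to sign, the coefficients of $\det(\lambda I-X)$ and $\operatorname{pf}(\lambda B_0-A)$; see [20, Proposition 3.1 and (2.3)]. With classical matrix multiplication the cost is $O(n^4)$, or $O(n^2m)$ if the input has $m\ge n$ nonzero entries. We ask whether a computation of the same kind can be cheaper.

A *circuit* is a straight-line program with operations $+,-,\times$ and constants from a nonzero commutative ring. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb Z^n$, and put $\varepsilon_{2i-1}=e_i$, $\varepsilon_{2i}=-e_i$. The *weight* of $x_{ij}$ is $e_i-e_j$, the weight of $a_{ij}$ is $\varepsilon_i+\varepsilon_j$, and weights add under multiplication. Weights record the effect of conjugating $X$ by a diagonal matrix, or of applying to $A$ a diagonal congruence that fixes $B_0$. We call a circuit

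* *graded* if, at each gate, all monomials of the computed polynomial have the same degree and the same weight;
* *almost skew* if each product has a factor of degree at most $1$ or a factor of weight $0$.

Cancellations are unrestricted. The iterations above, with $B=B_0$ and classical multiplication, have both properties. Indeed, the $(i,j)$ entries of $F^p_X$, $F^{p,p-1}_{AB_0}$ and $F^{p,p}_{AB_0}$ have degree $p$ and weights $e_i-e_j$, $\varepsilon_i+\varepsilon_j$ and $\varepsilon_i-\varepsilon_j$, and $F^{p,p-1}_{AB_0}$ has zero diagonal [20, Section 2].

The class also contains the sequential algorithms of Berkowitz [3] and Chistov [5], the closed-walk algorithms of [16, 17, 21] and Ikenmeyer's branching program [10]. Over $\mathbb Q$ it contains the Faddeev–LeVerrier algorithm and Bär's Pfaffian version [1]. We prove

**Theorem 1.2.** *Every graded almost skew circuit computing $\operatorname{pf}A$ or $\det X$ has $\Omega(n^4)$ multiplications.*

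Thus the complexity of both functions in this class is $\Theta(n^4)$. All implied constants in this paper are absolute. In Section 3 we treat sparse matrices, whose nonzero entries are independent variables (subject to skew-symmetry in the case of $A$).

**Theorem 1.3.** *Let $64n\le m\le n^2$ and $k=\log n/\log(m/n)$. There is an explicit matrix $A$, with at most $m$ nonzero entries above the diagonal, such that a graded circuit computing the coefficients of $\operatorname{pf}(\lambda B_0-A)$ has*

1. *$\Omega(n^3/k^2)$ multiplications, and*
2. *$\Omega(n^2m/k^2)$ multiplications if it is almost skew.*

*The same holds for $\det(\lambda I-X)$ and an explicit $X$ with at most $m$ nonzero entries.*

For $m\ge n^{1+\delta}$, with $\delta>0$ fixed, part 2 matches the cost $O(n^2m)$. For $m=O(n)$, part 1 shows that the algorithms of Theorem 1.1 are optimal up to a factor $O(\log^2n)$ among all graded circuits. This bound is nearly cubic in the number of variables. Theorem 1.3 concerns the whole polynomial; we do not prove it for the constant term alone.

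The last result needs no grading. A *linear iteration of dimension $s$* over a field is given by
$$z_1=b(A),\qquad z_{p+1}=\Lambda(A)z_p,\qquad y_p=u(z_p).$$
Here $b(A)$ is a vector of $s$ linear forms in the input, $\Lambda(A)$ is an $s\times s$ matrix of linear forms, and $u$ is a constant linear functional. The iteration *terminates with* a form $f$ of degree $n$ if $y_n=f$ and $y_p=0$ for all $p>n$, as polynomials. The earlier outputs are arbitrary.

**Theorem 1.4.** *Over every field, the least dimension of a linear iteration terminating with $\det X$ is $n(n+1)/2$. For $\operatorname{pf}A$ it is $n^2$.*

So Bird's upper triangle cannot be reduced by a single coordinate. Section 4 shows that Przeździecki's iteration for $B=B_0$ becomes optimal when its even rows are discarded.

Neither hypothesis of Theorem 1.2 can be dropped. Fast matrix multiplication makes the iterations almost skew circuits of size $O(n^{\omega+1})$, which are not graded. Villard [22] has recently reached $O(n^\omega)$ for the determinant, for any feasible exponent $\omega>2$. The method of Preparata and Sarwate [19] gives graded circuits of size $O(n^{7/2})$ over $\mathbb Q$, which are not almost skew. Divisions also save a factor of $n$ (Remark 3.4).

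We know of no earlier quartic lower bound for a class of circuits containing Bird's algorithm. Baur and Strassen [2] showed that the determinant is as hard as matrix multiplication, and Kalorkoti [13] proved an $\Omega(n^3)$ bound for formulas. Lower bounds under other symmetry assumptions are due to Landsberg and Ressayre [14] and to Dawar and Wilsenach [6].

Following a monomial through a circuit is a standard device from monotone complexity, see Jerrum and Snir [11]. A result similar in spirit to ours is the optimality of the Bellman–Ford algorithm proved by Jukna and Schnitger [12]. Our use of the local lemma for permutations goes back to Erdős and Spencer [8]. Theorem 1.4 is reduced to Gerstenhaber's bound for spaces of nilpotent matrices [9] and its Pfaffian analogue. In characteristic zero its leading term could also be obtained by the Hessian method of Mignon and Ressayre [18]. Affine subspaces are used to bound determinantal complexity in [24].

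## 2. Proof of Theorem 1.2

Substitute $a_{2i-1,2j}=-a_{2j,2i-1}=x_{ij}$, and set the other entries of $A$ to zero. Then
$$\operatorname{pf}A=\det X,\qquad \operatorname{pf}(\lambda B_0-A)=\det(\lambda I-X).$$
The substitution preserves both properties of a circuit. Hence here and in Section 3 it suffices to consider determinants. We assume that $n$ is large.

We regard $x_{ij}$ as an arc from $i$ to $j$; cycles are directed and simple. For a set $S$ of arcs, $x^S$ denotes the corresponding monomial and $\partial S$ its weight. A subset of a cycle is determined by its weight, except that the empty set and the whole cycle both have weight $0$.

If $x^S$ occurs in a sum or a difference, then it occurs in one of the operands. If it occurs in a product, then $S=S'\sqcup S''$, where $x^{S'}$ and $x^{S''}$ occur in the two factors. This lets us *trace* a monomial from the output towards the inputs. We shall find a monomial of the determinant which cannot be traced through a small circuit.

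**Avoiding patterns.** Let $(v_t)_{t\in\mathbb Z_L}$ be a random sequence of vertices. A *pattern* $P$ is a nonempty set of pairs $(t,v)$ with distinct times $t$. It *occurs* if $v_t=v$ for all $(t,v)\in P$. Given $\theta>1$ and a finite family of patterns, the *load* of a time or a vertex is the sum of $\theta^{|P|}\Pr[P]$ over the patterns involving it.

**Lemma 2.1.** *In each of the following cases, with positive probability no pattern of the family occurs.*

(a) *The sequence is a uniformly random ordering of $L$ vertices, $\theta=5/4$, and every time and every vertex has load at most $1/10$.*

(b) *Each $v_t$ is a function of $y_t,y_{t-1},\dots,y_{t-\kappa+1}$, where the $y_t$ are independent, $\theta=2$, and every time has load at most $1/(4\kappa)$.*

*Proof.* We use the lopsided local lemma [8, 15], which says the following. Suppose that each event $P$ has a set of neighbours, and that conditioning on the failure of any set of other, non-neighbouring events does not increase $\Pr[P]$. Suppose also that there are $\xi_P\in[0,1)$ with $\Pr[P]\le\xi_P\prod_Q(1-\xi_Q)$, the product being over the neighbours of $P$. Then with positive probability all the events fail.

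Take $\xi_P=\theta^{|P|}\Pr[P]$. In case (a), call patterns neighbours if they share a time or a vertex. The conditioning hypothesis holds by Lu and Székely [15, Theorem 1], who prove it even when only mutually inconsistent patterns are neighbours. The product is at least $(9/10)^{2|P|}\ge\theta^{-|P|}$.

In case (b), call patterns neighbours if they involve times at cyclic distance less than $\kappa$. The conditioning hypothesis holds by independence. The product is at least $\big(1-\frac{2\kappa-1}{4\kappa}\big)^{|P|}\ge\theta^{-|P|}$. ∎

**A cover by two cycles.** Put $D=\lfloor n/5\rfloor$. A *test* is a triple $\tau=(w,p,\alpha)$, where $w\in\mathbb Z^n$, $D<p\le3D$, and $\alpha$ is an arc which is not a loop. A set $C$ of arcs *passes* $\tau$ if $\alpha\in C$ and some $S\subseteq C\setminus\{\alpha\}$ has $\partial S=w$ and $|S|=p$.

**Proposition 2.2.** *There is an absolute constant $c>0$ with the following property. For any family of at most $cn^3$ tests, the $n$ vertices can be covered by two disjoint cycles $C_0,C_1$, with $2\le|C_0|\le D$, such that $C_0\cup C_1$ passes none of the tests.*

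*Proof.* We put the vertices on which the tests concentrate into $C_0$, and order the remaining vertices at random.

Call an arc $(i,j)$ *short* if $j-i\equiv1,\dots,10\pmod n$. Give a test the mass $\nu(\tau)=1/n$ if its arc is short, and $\nu(\tau)=1/n^2$ otherwise. Under a random renumbering of the vertices, an arc is short with probability $10/(n-1)$. We may therefore fix a numbering with $\sum_\tau\nu(\tau)\le12cn$.

Let $Z_\tau$ consist of the support of $w$ and the ends of $\alpha$. For a set $U$ of vertices and $v\in U$, put $r_\tau=|Z_\tau\cap U|$ and
$$\ell_U(v)=\sum_{\tau:\,v\in Z_\tau}\nu(\tau)\left(\tfrac34\right)^{r_\tau},\qquad 
\Phi(U)=\sum_\tau\nu(\tau)\sum_{j=1}^{r_\tau}\left(\tfrac34\right)^j .$$
We have $0\le\Phi(U)\le36cn$, and deleting $v$ from $U$ decreases $\Phi$ by exactly $\ell_U(v)$.

Start with $U=\{i: i\not\equiv1\bmod10\}$. As long as some $v\in U$ has $\ell_U(v)>720c$, delete it. After at most $n/20$ deletions we obtain a set $U$, fixed from now on, with
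$$\ell_U(v)\le720c\qquad\text{for all }v\in U.\tag{2.3}$$
Let $C_0$ run through the complement of $U$ in increasing cyclic order. All its arcs are short, and $2\le|C_0|\le\lceil n/10\rceil+n/20\le D$. Put $L=|U|\ge n-D$. Let $(v_t)_{t\in\mathbb Z_L}$ be a uniformly random ordering of $U$, and let $C_1$ have the arcs $(v_t,v_{t+1})$. We claim that, with $r=r_\tau$,
$$\Pr[C_0\cup C_1\text{ passes }\tau]\le32\,\nu(\tau)\,r^22^{-r}.\tag{2.4}$$

Assume that $\tau$ is passed for some ordering, and let $S$ be a witness. The restriction of $w$ to $C_0$ leaves at most two possibilities for $S\cap C_0$. Hence $q=|S\cap C_1|$ is one of at most two numbers which do not depend on the ordering. Since $D<p\le3D$, they satisfy $1\le q\le L-2$. In particular $w$ takes both values $1$ and $-1$ on $U$. There are two cases.

* If $\alpha\in C_0$, then $\nu(\tau)=1/n$. Fix $z\in U$ with $w(z)=1$. The arc of $C_1$ entering $z$ is not in $S$. Deleting it leaves a path which starts at $z$ and has its other $M=L-1$ vertices in uniformly random order.
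* Otherwise $\alpha=(y,z)$ has both ends in $U$, and it lies on $C_1$ with probability $1/(L-1)$. Condition on this event. Deleting $\alpha$ leaves a path from $z$ to $y$, with its other $M=L-2$ vertices in uniformly random order.

In both cases $S\cap C_1$ is a subset of a path $u_1,\dots,u_L$. Let $s$ be the number of the $M$ randomly ordered vertices at which $w\ne0$. Then $s=r-1$ in the first case and $s=r-2$ in the second. We have $s\ge1$: this is clear in the first case, and in the second case $s=0$ would force $q\in\{0,L-1\}$.

Along the path the nonzero values of $w$ must read $1,-1,1,-1,\dots$, and
$$q=-\sum_i i\,w(u_i).$$
The first requirement prescribes an alternating sequence of signs for the $s$ vertices. Its probability is at most $\binom{s}{\lfloor s/2\rfloor}^{-1}\le(s+1)2^{-s}$.

The set of positions of these vertices is independent of their relative order. Given the signs and $q$, the second requirement determines the last position from the others. Its conditional probability is thus at most $2\binom{M-1}{s-1}/\binom Ms=2s/M$.

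The product of the two bounds is at most $8r^22^{-r}/(L-2)$. In the second case there is the further factor $1/(L-1)$. As $L-2\ge n/2$, this proves (2.4).

Whether $\tau$ is passed depends only on the times of the vertices of $Z_\tau\cap U$. So this event is a disjoint union of patterns of size $r_\tau$. Take all these patterns for all the tests, with multiplicities, and let $\theta=5/4$. By (2.4) and (2.3), the load of a vertex $v$ is at most
$$32\sum_{\tau:\,v\in Z_\tau}\nu(\tau)\,r_\tau^2\left(\tfrac58\right)^{r_\tau}\le K\ell_U(v)\le720Kc,\qquad K=32\max_r r^2\left(\tfrac56\right)^r .$$
The family is invariant under rotations of $\mathbb Z_L$, so all times have the same load. The total load of the $L$ times equals the total load of the $L$ vertices. Hence each time also has load at most $720Kc$. For $c=1/(7200K)$, Lemma 2.1(a) completes the proof. ∎

**Proof that Proposition 2.2 implies Theorem 1.2.** Call a product gate a *step of level $p$*, where $D<p\le3D$, if one factor has degree $p$ and the other is a multiple of an off-diagonal variable $x_\alpha$. Such a gate defines the test $(w,p,\alpha)$, where $w$ is the weight of the first factor.

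Fix $p$ with $D<p\le2D$, and suppose that there are at most $cn^3$ steps of levels $p$ and $p+D$ together. Let $C=C_0\cup C_1$ pass none of their tests. The monomial $x^C$ occurs in $\det X$. Trace it from the output, keeping a set $S\subseteq C$ such that $x^S$ occurs at the current gate, until $|S|\le p$.

At a product gate write $S=S'\sqcup S''$ with $|S'|\ge|S''|$. If $|S''|\le1$, move to $S'$. Otherwise both factors have degree at least $2$, so one of them has weight $0$. The only nonempty proper subsets of $C$ of weight $0$ are $C_0$ and $C_1$. Hence one of $S',S''$ lies in $C_0$ and the other in $C_1$, and we move to the latter. This *exceptional* move decreases $|S|$ by at most $D$. It happens at most once, because afterwards $S$ is disjoint from $C_0$.

One move takes $|S|$ from above $p+D$ to at most $p+D$, and one takes it from above $p$ to at most $p$. These moves are different, since no move decreases $|S|$ by more than $D$. So one of them is not exceptional, and it removes a single arc $\alpha$. The factor containing $x_\alpha$ has the degree and weight of $x_\alpha$, and is therefore a multiple of it. The gate is then a step of level $p$ or $p+D$ whose test is passed by $C$, a contradiction.

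The $D$ pairs of levels $\{p,p+D\}$ are disjoint, so the circuit has more than $cn^3D$ multiplications. ∎

## 3. The characteristic polynomials of sparse matrices

Let $N$ and $d$ be the largest powers of $2$ with $32N\le n$ and $32nd\le m$. Then $2\le d\le N$, $N>n/64$ and $d>m/(64n)$. Let $\kappa$ be the least integer with $d^\kappa\ge N$. Since $\log d\ge\frac17\log(m/n)$, we have $\kappa\le8k$. Put
$$L=\lfloor N/(32\kappa)\rfloor .$$
As $\kappa\le\log_2N$, we have $L\ge16\kappa\log_2N$ for large $n$.

Let $G$ be the de Bruijn graph with vertex set $\mathbb Z_N$ and arcs $v\to dv+y$ for $0\le y<d$. Form $G'$ by replacing each vertex with $32$ copies, and each arc with all $32^2$ arcs between the copies of its ends. The graph $G'$ has at most $n$ vertices and at most $m$ arcs. Let $X$ have variables on the arcs of $G'$ and zeros elsewhere, and obtain $A$ from $X$ as in Section 2.

A *split* is a tuple $\sigma=(w_1,q_1,w_2,q_2)$ with $w_i\in\mathbb Z^n$ and
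$$q_1\ge L/16,\qquad q_2\ge1,\qquad q_1+q_2\le L/2 .$$
A cycle *passes* $\sigma$ if it has disjoint subsets $S_1,S_2$ with $\partial S_i=w_i$ and $|S_i|=q_i$. The *mass* of $\sigma$ is
$$\nu(\sigma)=\frac1N+\frac1{dq_2}.$$

**Proposition 3.1.** *There is an absolute constant $c'>0$ such that, for any family of splits of total mass at most $c'N^2/\kappa$, some cycle of length $L$ in $G'$ passes none of them.*

*Proof.* Let $Z_\sigma$ be the union of the supports of $w_1$ and $w_2$, and put $r_\sigma=|Z_\sigma|$. Choose one copy of each vertex of $G$, uniformly and independently. The chosen vertices induce a copy of $G$ in $G'$. Say that $\sigma$ *survives* if $Z_\sigma$ lies in this copy, which happens with probability at most $32^{-r_\sigma}$. We can thus fix a choice with
$$\sum_{\sigma\text{ survives}}32^{r_\sigma}\nu(\sigma)\le c'N^2/\kappa.\tag{3.2}$$
We identify the chosen copy with $G$. Its cycles can pass only surviving splits.

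**A random closed walk.** Let the digits $y_t$, $t\in\mathbb Z_L$, be independent and uniform in $\{0,\dots,d-1\}$, and put
$$v_t=\sum_{i=0}^{\kappa-1}d^iy_{t-i}\bmod N .$$
Since $N$ divides $d^\kappa$, we have $v_{t+1}=dv_t+y_{t+1}$. So $(v_t)$ is a closed walk in $G$. We shall apply Lemma 2.1(b), with $\theta=2$.

In binary, $v_t$ is a window of $\log_2N$ consecutive bits in a cyclic string of at least $2\log_2N$ independent bits. Two different windows agree with probability $1/N$, whether or not they overlap. Hence the *collision patterns* $\{(t,v),(t',v)\}$, for $t\ne t'$, give each time a load of at most $4L/N\le1/(8\kappa)$.

Put $\phi(g)=\max(d^{-g},1/N)$. If the cyclic gaps between the times of a pattern are $g_1,\dots,g_r$, then its probability is at most $\prod_i\phi(g_i)$. To see this, consider a gap from $t$ to $t+g$. If $g<\kappa$, the value of $v_{t+g}$ determines $y_{t+1},\dots,y_{t+g}$. If $g\ge\kappa$, then $v_{t+g}$ is a uniformly distributed function of these digits. Different gaps use disjoint sets of digits.

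**The patterns of a split.** Fix a surviving split $\sigma$, and write $Z=Z_\sigma$, $r=r_\sigma$ and $q_0=L-q_1-q_2$. Take any cycle of length $L$ in $G$ which passes $\sigma$, index its vertices consecutively by $\mathbb Z_L$ in any way, and record the times of the vertices of $Z$. Let $\mathcal P_\sigma$ be the set of all patterns so obtained. If it is nonempty, we claim that
$$\sum_{P\in\mathcal P_\sigma}\Pr[P]\le L\,r^6\,2^r\prod_{i=0}^2\phi\big(\lceil q_i/r\rceil\big).\tag{3.3}$$

Give the arcs of $S_1$, the arcs of $S_2$ and the remaining arcs of the cycle the colours $1$, $2$ and $0$. The colour changes exactly at the vertices of $Z$. These vertices cut the cycle into $r$ monochromatic paths, which we call *runs*. The colour of the run starting at $z$ is determined by $\sigma$: it is $i$ if $w_i(z)=1$, and $0$ if there is no such $i$.

A pattern in $\mathcal P_\sigma$ is determined by the time of one fixed vertex of $Z$, together with the end and the length $g_z$ of the run starting at each $z\in Z$. We sum $\prod_z\phi(g_z)$ over these data in the following order.

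1. The time of the fixed vertex has $L$ possible values.
2. Choose the start and the end of one longest run of each colour, in at most $r^6$ ways. For colour $i$, its length is at least $\lceil q_i/r\rceil$ and is determined by $q_i$ and the lengths of the other runs. These three runs contribute at most the product in (3.3).
3. Choose which of the other runs have length less than $\kappa$, in at most $2^r$ ways.
4. Such a run is a walk from its start $z$, stopped at its first return to $Z$. The sum of $d^{-g}$ over all these walks, where $g$ is the length, is at most $1$: the terms are probabilities of disjoint events for the random walk from $z$. So the sum over the end and the length of each such run contributes at most $1$.
5. Let $s$ runs remain. Their ends are the $s$ vertices of $Z$ not yet used as ends, and can be assigned in at most $s!$ ways. Their lengths are positive with sum at most $L$, which leaves at most $\binom Ls$ choices. Each of these runs has $\phi(g_z)=1/N$, so together they contribute at most $(L/N)^s\le1$.

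This proves (3.3).

For $i=0,1$ we have $q_i\ge L/16\ge\kappa\log_2N$. Thus either $\lceil q_i/r\rceil\ge\kappa$ or $r>\log_2N$, and in both cases $\phi(\lceil q_i/r\rceil)\le2^r/N$. For $i=2$, the inequality $d^g\ge gd$ gives $\phi(\lceil q_2/r\rceil)\le r\nu(\sigma)$. So the right-hand side of (3.3) is at most $L\,r^78^r\nu(\sigma)/N^2$.

The set $\mathcal P_\sigma$ and the distribution of the walk are invariant under rotations, and each pattern involves $r$ of the $L$ times. Hence $\mathcal P_\sigma$ gives each time a load of at most
$$r^816^r\nu(\sigma)/N^2\le K'\,32^r\nu(\sigma)/N^2,\qquad K'=\max_r r^82^{-r}.$$
Take $c'=1/(8K')$. By (3.2), the surviving splits together give each time a load of at most $1/(8\kappa)$. With the collision patterns the load is at most $1/(4\kappa)$. Lemma 2.1(b) yields a closed walk in which none of the patterns occurs. It is a cycle of length $L$, and it passes no split of the family. ∎

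**Proof of Theorem 1.3.** Fix an integer $p$ with $L/8\le p\le L/4$. A product gate whose factors have degrees $q_1\ge q_2\ge1$ *crosses* $p$ if $q_1\le p<q_1+q_2$. In this case $q_1>p/2\ge L/16$ and $q_1+q_2\le2p\le L/2$, so the weights and degrees of the factors form a split. Call the gate *useful* if some cycle of length $L$ in $G'$ passes this split.

For every cycle $C$ of length $L$ in $G'$, the monomial $x^C$ occurs in the coefficient of $\lambda^{n-L}$ in $\det(\lambda I-X)$. Trace it from the output, always moving to a factor of larger or equal degree. We meet a gate which crosses $p$ and whose split is passed by $C$. By Proposition 3.1, the useful gates crossing $p$ have total mass greater than $c'N^2/\kappa$.

A gate crosses at most $q_2$ values of $p$. Summing over $p$ gives
$$\sum_{\text{useful gates}}\Big(\frac{q_2}N+\frac1d\Big)=\Omega(LN^2/\kappa)=\Omega(n^3/k^2).$$
Each term is at most $2$, which proves part 1.

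Both factors of a useful gate have nonzero weight, since $S_1$ and $S_2$ are nonempty proper subsets of a cycle. In an almost skew circuit this forces $q_2=1$. Each term is then at most $2/d=O(n/m)$, which proves part 2. ∎

**Remark 3.4.** Over a field, divisions remove the obstruction. Suppose that the $m$ variable entries of $X$ include a Hamiltonian cycle; adding one costs $n$ entries and preserves the lower bounds. Following Wiedemann [23], compute $s_j=(X^j)_{11}$ for $1\le j\le2n$, in $O(nm)$ operations. The $n\times n$ Hankel matrix $[s_{i+j-1}]$ is nonsingular, as one sees by specializing $X$ to the permutation matrix of the cycle. The Berlekamp–Massey algorithm therefore finds $\det(\lambda I-X)$ in $O(n^2)$ further operations, all on homogeneous rational functions of weight $0$. For $m=O(n)$, graded computation thus costs $O(n^2)$ with divisions and $\Omega(n^3/\log^2n)$ without them.

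## 4. The dimension of the iteration

**Proof of the upper bounds in Theorem 1.4.** The matrix $\mu(Y)$ depends only on the upper triangle of $Y$, and not on $y_{11}$. So the upper triangles of the matrices $F^p_X$ form a linear iteration of dimension $n(n+1)/2$. By Theorem 1.1 we have $F_X^{n+1}=0$. Taking $(-1)^{n-1}$ times the $(1,1)$ entry as the output, the iteration terminates with $\det X$.

For the Pfaffian, let $z^p_{ij}$ be the $(i,j)$ entry of $F^{p,p-1}_{AB_0}$, for odd $i$ and $j>i$. There are $n^2$ such pairs $(i,j)$. Put $Y=F^{p,p}_{AB_0}$, and recall that $F^{p,p-1}_{AB_0}$ has zero diagonal. For odd $i$ and odd $l>i$ we get
$$y_{ii}=-z^p_{i,i+1},\qquad y_{i,i+1}=y_{i+1,i+1}=0,\qquad y_{il}=-z^p_{i,l+1},\qquad y_{i,l+1}=z^p_{il}.$$
Hence these $n^2$ entries satisfy the closed recurrence
$$z^1_{ij}=a_{ij},\qquad 
z^{p+1}_{ij}=\sum_{l>i,\ l\text{ odd}}\big(z^p_{l,l+1}a_{ij}-z^p_{i,l+1}a_{lj}+z^p_{il}a_{l+1,j}\big).$$
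Theorem 1.1 gives $z^n_{12}=\operatorname{pf}A$ and $z^{n+1}=0$. ∎

For the lower bounds, let $(V,f,A_0)$ denote either the $n\times n$ matrices with $\det$ and $I$, or the alternating $2n\times2n$ matrices with $\operatorname{pf}$ and $B_0$. We may assume that the field $\mathbb F$ is algebraically closed. For the determinant, the next lemma is Gerstenhaber's bound [9]. We include the fixed point proof, which follows Draisma, Kraft and Kuttler [7] and covers both cases.

**Lemma 4.1.** *If $W\subseteq V$ is a linear subspace and $f$ is constant on $A_0+W$, then $\dim W\le(\dim V-n)/2$.*

*Proof.* The subspaces of dimension $\dim W$ with this property form a nonempty closed subset of a Grassmannian. The torus $(\mathbb F^*)^n$ scales each entry according to its weight and fixes $f$ and $A_0$, so it acts on this subset. By Borel's fixed point theorem we may assume that $W$ is a sum of subspaces of weight spaces.

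The weight $0$ space has dimension $n$. On it $f(A_0+tE)=\prod_i(1+tE_i)$, where the $E_i$ are the $n$ coordinates of $E$. So it meets $W$ trivially. The other weight spaces are coordinate lines, and they come in pairs of opposite weights. If $E,E'$ are the coordinate vectors of such a pair, then $f(A_0+E+E')=1\pm1\ne f(A_0)$. Hence $W$ contains at most one line from each pair. ∎

**Proof of the lower bounds in Theorem 1.4.** Let an iteration of dimension $s$ terminate with $f$. We must show that $s\ge(\dim V+n)/2$, which equals $n(n+1)/2$ in the first case and $n^2$ in the second. We may assume that $s<\dim V$. Put $h=y_1+\dots+y_n$. Since the later outputs vanish,
$$h(A)=u\big((I-\Lambda(A))^{-1}b(A)\big)$$
as power series, and hence as rational functions.

Suppose that $I-\Lambda(A)$ is invertible at a point $A\in V$. Put
$$z=(I-\Lambda(A))^{-1}b(A),\qquad W_A=\{E\in V:\Lambda(E)z+b(E)=0\}.$$
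The subspace $W_A$ has codimension at most $s$. For $E\in W_A$ we have $(I-\Lambda(A+E))z=b(A+E)$. Thus $h(A+E)=u(z)$ on the dense subset of $W_A$ where $I-\Lambda(A+E)$ is invertible, and therefore on all of $W_A$.

This applies to $A=A_0/t$ for all but finitely many $t\in\mathbb F$. For these $t$, the polynomial
$$h_t(A)=t^nh(A/t)=f(A)+ty_{n-1}(A)+\dots+t^{n-1}y_1(A)$$
is constant on $A_0+W$ for some subspace $W$ of codimension $s$.

The pairs $(t,W)$ with this property form a closed subset of the product of $\mathbb F$ with a Grassmannian. The Grassmannian is projective, so the projection of this subset to $\mathbb F$ is closed. Being cofinite, it contains $0$. Hence $f=h_0$ is constant on $A_0+W$ for some $W$ of codimension $s$, and Lemma 4.1 gives $s\ge(\dim V+n)/2$. ∎

## References

1. C. Bär, The Faddeev–LeVerrier algorithm and the Pfaffian, *Linear Algebra Appl.* 630 (2021).
2. W. Baur, V. Strassen, The complexity of partial derivatives, *Theoret. Comput. Sci.* 22 (1983).
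3. S. J. Berkowitz, On computing the determinant in small parallel time using a small number of processors, *Inform. Process. Lett.* 18 (1984).
4. R. S. Bird, A simple division-free algorithm for computing determinants, *Inform. Process. Lett.* 111 (2011).
5. A. L. Chistov, Fast parallel calculation of the rank of matrices over a field of arbitrary characteristic, *Proc. FCT* (1985).
6. A. Dawar, G. Wilsenach, Symmetric arithmetic circuits, *Proc. ICALP* (2020).
7. J. Draisma, H. Kraft, J. Kuttler, Nilpotent subspaces of maximal dimension in semi-simple Lie algebras, *Compos. Math.* 142 (2006).
8. P. Erdős, J. Spencer, Lopsided Lovász local lemma and Latin transversals, *Discrete Appl. Math.* 30 (1991).
9. M. Gerstenhaber, On nilalgebras and linear varieties of nilpotent matrices I, *Amer. J. Math.* 80 (1958).
10. C. Ikenmeyer, On the gradient of the coefficient of the characteristic polynomial, arXiv:2511.04954.
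11. M. Jerrum, M. Snir, Some exact complexity results for straight-line computations over semirings, *J. ACM* 29 (1982).
12. S. Jukna, G. Schnitger, On the optimality of Bellman–Ford–Moore shortest path algorithm, *Theoret. Comput. Sci.* 628 (2016).
13. K. Kalorkoti, A lower bound for the formula size of rational functions, *SIAM J. Comput.* 14 (1985).
14. J. M. Landsberg, N. Ressayre, Permanent v. determinant: an exponential lower bound assuming symmetry and a potential path towards Valiant's conjecture, *Differential Geom. Appl.* 55 (2017).
15. L. Lu, L. Székely, Using Lovász local lemma in the space of random injections, *Electron. J. Combin.* 14 (2007), R63.
16. M. Mahajan, P. R. Subramanya, V. Vinay, The combinatorial approach yields an NC algorithm for computing Pfaffians, *Discrete Appl. Math.* 143 (2004).
17. M. Mahajan, V. Vinay, Determinant: combinatorics, algorithms, and complexity, *Chicago J. Theoret. Comput. Sci.* (1997).
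18. T. Mignon, N. Ressayre, A quadratic bound for the determinant and permanent problem, *Int. Math. Res. Not.* (2004).
19. F. P. Preparata, D. V. Sarwate, An improved parallel processor bound in fast matrix inversion, *Inform. Process. Lett.* 7 (1978).
20. A. J. Przeździecki, A simple division-free algorithm for computing Pfaffians, arXiv:2302.12081.
21. G. Rote, Division-free algorithms for the determinant and the Pfaffian: algebraic and combinatorial approaches, *Lecture Notes in Comput. Sci.* 2122 (2001).
22. G. Villard, On computing the determinant over a ring, arXiv:2611.07786.
23. D. Wiedemann, Solving sparse linear equations over finite fields, *IEEE Trans. Inform. Theory* 32 (1986).
24. *Lower bounds for determinantal complexity via affine linear subspaces and Hessian rank loci*, arXiv:2612.16495.
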